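# DECIPHERING THRESHOLD FUNCTIONS OF $k$-VALUED LOGIC IN A GIVEN NUMBER OF ROUNDS

Claude

*Autonomous unpublished manuscript*

We study how many questions about its values are needed to decipher a threshold function of $k$-valued logic when the questions are asked in $r$ rounds. For a fixed number $n\ge2$ of arguments and $1\le r\le n\log k$, the optimal expected number for error-free randomized algorithms is $\Theta(rk^{n/r}+\log^{n-2}k)$. Deterministic algorithms attain the same order if $r\ge\log\log k$, and lose at most a factor $O(\log k)$ otherwise. For $n=2$ and unlimited rounds, the optimal worst-case number is $4\log k+O(1)$. Only questions and rounds are counted, not running time.

## Introduction

Two players share a $k\times k$ board of lattice points. One thinks of a half-plane, and the other must learn which points it contains by asking about single points. Suppose that they play by post: a letter may hold any number of questions, but only $r$ letters may be sent. With one letter, all $k^2$ points have to be listed. How many questions are needed with $r$ letters, and how many when letters are unlimited? We study the first problem in every fixed dimension and the second in the plane.

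Fix $n\ge2$, and for $k\ge2$ put $B=\{0,1,\dots,k-1\}^n$. An affine function $g$ *represents* $f\colon B\to\{0,1\}$ if $g>0$ where $f=1$ and $g<0$ where $f=0$. Functions that have a representation are *threshold functions*. To *decipher* such a function is to determine it by asking an oracle for values $f(x)$, $x\in B$. The questions of one *round* are chosen together, on the basis of the answers in earlier rounds.

Let $\tau(n,k,r)$ be the least worst-case number of questions of a deterministic algorithm with at most $r$ rounds. Let $\tau^*(n,k,r)$ be the least worst-case expected number for a randomized algorithm that never errs and never exceeds $r$ rounds. Clearly $\tau^*\le\tau$. Logarithms are binary unless a base is shown. Constants depend only on $n$ unless stated otherwise, and $a\asymp b$ means $a=\Theta(b)$.

Zolotykh and Shevchenko [1] deciphered threshold functions with $O(\log^n k)$ questions. For later improvements see Hegedüs [2] and Zolotykh [3]; they include $O(\log^{n-1}k)$ in general and $6\log k+O(1)$ in the plane. The lower bound $\Omega(\log^{n-2}k)$ is proved in [4]. Chirkov and Zolotykh [5] showed that this is the exact order of the number of values needed, in the worst case, to certify a known function.

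The algorithm in [1] replaces each of $O(\log k)$ appeals to an equivalence oracle by questions at the vertices of two integer hulls. These questions can be asked together, so the algorithm needs only $O(\log k)$ rounds. This observation suggests our problem. Learning in rounds has been studied for other classes (see, for example, [6]), but we know of no earlier trade-off for this one.

We prove that
$$\tau^*(n,k,r)\asymp rk^{n/r}+\log^{n-2}k\qquad(1\le r\le n\log k),\tag{1}$$
and that $\tau(n,k,r)$ has the same order if, in addition, $r\ge\log\log k$. The first term is the cost of finding a threshold among $k^n$ points whose order is *known*. Thus, up to a constant factor, not knowing the direction of the hyperplane costs only one worst-case certificate. We also show that in the plane the information bound $4\log k$ is attained up to an additive constant. Unlike [1], we do not estimate the number of arithmetic operations.

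Several ingredients are borrowed. Sampling the points whose values cannot yet be inferred is a standard device; see, for example, [7]. Cells closed under reflection come from Shevchenko [8] and Hayes and Larman [9]. Questioning the vertices of an integer hull comes from [1], and branching on lattice hyperplanes from Lenstra [10].

To avoid logarithmic losses, we measure the set of undecided points by a scale of quantities $\|\cdot\|_h$. A round of $O(p)$ random questions gains a factor of order $p$ but lowers $h$ by one. A geometric procedure running alongside restores $h$ in all but a bounded number of rounds.

## 1. Preliminary Results

Throughout, $f$ is the function being deciphered. We fix a representation $\ell$ of $f$ with integer coefficients of absolute value at most $k^{O(1)}$; one always exists (see [1]).

A threshold function is *consistent* if it agrees with the answers received so far. A point of $B$ is *decided* if all consistent functions agree at it, and $U$ denotes the set of undecided points. Further answers can only shrink $U$. A lattice point in the convex hull of decided points with the same value is decided.

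By a *subspace* we mean the affine hull $A$ of a nonempty subset of $B$. Volume in $A$ is normalized so that the lattice $A\cap\mathbb Z^n$ has determinant 1. The *oscillation* of a function on a set is its supremum minus its infimum. For $\dim A\ge1$, the *width* of a bounded set $X\subseteq A$ is the infimum of the oscillations on $X$ of nonconstant affine functions on $A$ that are integral on $A\cap\mathbb Z^n$. The empty set has width 0. If the width is at most an integer $w$, then the lattice points of $X$ lie on at most $w+1$ hyperplanes of $A$.

We begin with two standard facts.

**Lemma 1.** *Let $K$ be a bounded convex set in a subspace of dimension $d\ge1$.*

(a) *If an affine function has oscillation $\omega>0$ on $K$, then the part of $K$ where its values lie in a given interval of length $\eta$ has volume at most $d(\eta/\omega)\operatorname{vol}K$.*

(b) *There is an integer constant $w_0$ such that, if $K$ has width greater than $w_0$, then $K$ contains $\asymp\operatorname{vol}K$ lattice points, and some $d+1$ of them span a simplex of volume $\asymp\operatorname{vol}K$.*

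PROOF. (a) Take the two cones over a level section with apices at a maximum and a minimum point of the function. They lie in the closure of $K$. Hence the density of the distribution of the function is at most $d\operatorname{vol}K/\omega$.

(b) A convex set of positive width has interior points. By John's theorem, $z+D\subseteq K\subseteq z+(d+1)D$ for some point $z$ and some ellipsoid $D$ centered at 0. If $w_0$ is large, the flatness theorem [11] gives a lattice point in every translate of $D/4$. So $D/4$ contains a fundamental domain of the lattice. Its translates by the lattice points of $K$ cover $z+\frac34D$ and lie in $z+(d+2)D$, which gives the count. The convex hull of these points contains $z+D/2$, so a simplex of maximal volume spanned by them is as required. Lemma 1 is proved.

**Lemma 2.** *Let $X$ be the set of points of $B$ that lie in a subspace of dimension $d$, $1\le d<n$, and satisfy $O(1)$ strict or nonstrict linear inequalities. One round of $O(\log^{n-2}k)$ questions either decides all points of $X$ or finds points of $X$ with both values of $f$.*

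PROOF. Ask at the vertices of $\operatorname{conv}X$. On $B$, every inequality is equivalent to one with integer coefficients at most $k^{O(1)}$. The lattice of the subspace has a basis with entries at most $k^{O(1)}$. By [12], the integer hull of a polyhedron in $\mathbb R^d$ given by $O(1)$ inequalities of binary length $\varphi$ has $O(\varphi^{d-1})$ vertices. Lemma 2 is proved.

We call such a round a *test* of $X$, or of the polyhedron defining $X$.

We also use the theorem of Haussler and Welzl [13] in the following form. Let $X\subset\mathbb R^n$ be finite, $\theta>0$, and $z=\max\{1,|X|/\theta\}$. Then some $O(z\log 2z)$ points of $X$ meet every intersection of at most $2n+3$ open or closed half-spaces that contains at least $\theta$ points of $X$. We call them a *$\theta$-net*. For $\theta\le1$ the net is all of $X$.

Let $s_1,\dots,s_{2n}$ be the functions $x_i+1$ and $k-x_i$. For $t\in\mathbb Z^{2n}$, the *cell* $B_t$ consists of the points $x\in B$ with $\lfloor\log_{3/2}s_j(x)\rfloor=t_j$ for all $j$. It is the set of lattice points of a box. Let $B_t^+$ be the union of the cells $B_{t'}$ with $|t-t'|\le2$, where $|\cdot|$ is the maximum norm. If $x,y\in B_t$, then $\frac12s_j(x)<s_j(2x-y)<2s_j(x)$. Therefore
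$$x,y\in B_t\quad\Longrightarrow\quad 2x-y\in B_t^+.\tag{2}$$

For $X\subseteq B$ and an integer $h\ge1$, put
$$\|X\|_h=\Big(\sum_t|X\cap B_t|^{1/h}\Big)^h .$$
This quantity is monotone in $X$ and is at least $|X|$. Its $h$-th root is subadditive under unions. In the next two lemmas the constants may also depend on $h$.

**Lemma 3.** *If $X$ is the intersection of $B$ with a convex set, then $\|X\|_h=O(|X|)$.*

PROOF. We use induction on the dimension of the affine hull $A$ of $X$. Dimension 0 is trivial. Put $K=\operatorname{conv}X$. If $K$ has width at most $w_0$, apply the induction hypothesis to $O(1)$ hyperplane sections. Otherwise $\operatorname{vol}K\asymp|X|$.

Let $T_j$ be the largest $t_j$ over the cells meeting $X$. For an integer $a\ge0$, put
$$K_{j,a}=\{x\in K\mid s_j(x)<(3/2)^{T_j-a+1}\}.$$
If $a\ge3$ and this set is nonempty, then $s_j$ has oscillation at least $\frac59(3/2)^{T_j}$ on $K$. Since $s_j>0$, Lemma 1(a) gives $\operatorname{vol}K_{j,a}=O((2/3)^a|X|)$ for all $a$.

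Let $a_j$ be the least $a$ for which $K_{j,a}$ has width at most $w_0$. The set $X'=X\cap\bigcup_jK_{j,a_j}$ lies on $O(1)$ hyperplanes of $A$, so $\|X'\|_h=O(|X|)$ by induction.

Suppose that $B_t$ meets $X\setminus X'$, and choose $j$ to maximize $a=T_j-t_j$. Then $a<a_j$ and $X\cap B_t\subseteq K_{j,a}$. By Lemma 1(b), $|X\cap B_t|=O((2/3)^a|X|)$. At most $(a+1)^{2n}$ cells correspond to a given $a$, and the series $\sum_a(a+1)^{2n}(2/3)^{a/h}$ converges. Lemma 3 is proved.

**Lemma 4.** *Let $h\ge2$ and $p\ge2$. Denote by $U$ and $U'$ the undecided sets before and after a round.*

(a) *There is a random set of questions, of expected size $O(p)$, such that $\mathbf E\|U'\|_{h-1}=O(\|U\|_h/p)$ for every consistent $f$.*

(b) *There is a set of $O(p)$ questions such that $\|U'\|_{h-1}=O(\|U\|_h(\log p)/p)$ for every consistent $f$.*

PROOF. Assume that $U\ne\varnothing$, and put
$$v_t=\max_{t'}2^{-|t-t'|}|U\cap B_{t'}|,\qquad \sigma=\sum_tv_t^{1/h},\qquad p_t=p\,v_t^{1/h}/\sigma .$$
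Then $\sigma^h=O(\|U\|_h)$, $\sum_tp_t=p$, and $|U\cap B_t^+|=O(v_t)$.

The function $(\sum_ta_t^{1/(h-1)})^{h-1}$ is increasing, concave, and homogeneous of degree one. At $a_t=v_t/p_t$ it equals $\sigma^h/p$. So it suffices to spend $O(p_t)$ questions (on average, in case (a)) on each cell and obtain
$$\text{(a)}\ \ \mathbf E|U'\cap B_t|=O(v_t/p_t),\qquad \text{(b)}\ \ |U'\cap B_t|=O(v_t(\log p)/p_t).$$

We count the points with value 1; those with value 0 are treated alike. Take a representation $g$ of $f$ that is injective on $B$. List the points of $B_t$ with value 1 as $x^1,x^2,\dots$ in increasing order of $g$. Fix $j$. By (2), the $j-1$ disjoint pairs
$$\{x^i,\ 2x^j-x^i\}\qquad(i<j)$$
lie in $B_t^+$, and all their points have value 1. If $x^j\in U'$, then those of these points that are decided after the round lie in an open half-space with $x^j$ on its boundary.

(a) Mark each point of $B_t^+$ independently with probability $\rho=\min\{1,p_t/v_t\}$, and ask at the marked points of $U$. All marked points are then decided. If $\rho=1$, there is nothing more to prove.

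Let $Z$ be the number of pairs containing a marked point. From each such pair select a marked point uniformly at random. Given the set of these pairs, all $2^Z$ selections are equally likely. As in Wendel's argument [14], the number of selections lying in an open half-space with $x^j$ on its boundary is at most the number of regions cut out by $Z$ hyperplanes through the origin. This is $O((Z+1)^{n-1})$. Hence
$$\Pr(x^j\in U')=O\big(\mathbf E(2/3)^Z\big)=O\big((1-\rho/3)^{j-1}\big).$$
The sum over $j$ is $O(1/\rho)$, as required.

(b) If $p_t<\log p$, no questions are needed, because $|U\cap B_t|\le v_t$. Otherwise ask at a $\theta$-net of $U\cap B_t^+$ with $\theta=v_t(\log p)/p_t$. It has $O(p_t)$ points. We may assume that $\theta>1$.

If $x^j\in U'$, the closed complement of the above half-space contains a point of every pair and no decided point of any pair. So it contains at least $(j-1)/2$ points either of $\{x^i\mid i<j\}$ or of the reflection of this set. In both cases, these are all the lattice points of an intersection of $2n+3$ half-spaces. They lie in $U\cap B_t^+$ and avoid the net. Hence $j<2\theta+1<3\theta$. Lemma 4 is proved.

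For a subspace $A$, put
$$P=A\cap[0,k-1]^n,\qquad m=\min\{\max_P\ell,\ \max_P(-\ell)\},\qquad \Sigma_\varepsilon=\{x\in P\mid|\ell(x)|\le\varepsilon\}.$$
The polytope $P$ has at most $4^n$ vertices. Put $c=4^{n+1}$.

**Lemma 5.** *For every subspace $A$ there is a deterministic procedure with $O(1)$ rounds and $O(\log^{n-2}k+\log k)$ questions after which either $U\cap A$ has width at most $4w_0$, or*
$$m>0\quad\text{and}\quad U\cap A\subseteq\Sigma_{cm}.\tag{3}$$

PROOF. If $A$ is a point, ask at it.

Let $A=\mathbb R^n$. Ask at the vertices of the cube and at the points of its edges whose distance from an end is $1,2,4,\dots$. If $f$ is constant, $U$ becomes empty. Otherwise $m>0$, and by symmetry we may assume that $\ell=m-\sum a_ix_i$ with all $a_i\ge0$.

For $a_i>0$, let $b_i$ be the least of $1,2,4,\dots$ with $a_ib_i>m$. If $b_i\le k-1$, then all vertices of the box $\{x\in P\mid x_i\ge b_i\}$ have received the answer 0. So in any case $x_i<b_i$ on $U$. If some $b_i=1$, then $U$ has width 0. Otherwise all $a_ib_i\le2m$, and (3) follows.

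Now let $1\le d=\dim A<n$. Test $P$, and stop if $f$ is constant on $A\cap B$. Otherwise $m\ge1$, and we make three steps.

*Step 1.* For each $\nu\in\{0,1\}$, start with $Y=\{y\}$, where $y\in A$ is a known point with value $\nu$. While $Y$ has width at most $2w_0$, take a function $\xi$ attaining this width and test the two parts of $P$ where $|\xi(x)-\xi(y)|>2w_0$. If no point with value $\nu$ is found, then $U\cap A$ has width at most $4w_0$, and the procedure ends. Otherwise add one such point to $Y$.

Until $Y$ spans $A$, each addition raises its dimension. After that, at most $(4w_0+1)^d$ functions $\xi$ can be chosen, up to additive constants, and none is chosen twice. So $O(1)$ rounds yield a polytope $K_\nu=\operatorname{conv}Y$ of width greater than $2w_0$ whose vertices have value $\nu$.

*Step 2.* For each $\nu$, each ordered pair $z,z'$ of vertices of $P$, and each $\beta=2^{-1},\dots,2^{-J}$, ask at a lattice point of
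$$\tfrac12K_\nu+(\tfrac12-\beta)z+\beta z'\subseteq P .$$
One exists by Lemma 1(b). Here $J=O(\log k)$ is chosen so that $2^{J-1}$ exceeds the a priori bound on the oscillation of $\ell$ on the cube. Let $\beta_{z'}$, which also depends on $\nu$ and $z$, be the least $\beta$ for which the answer is not $\nu$. Put $\beta_{z'}=1$ if there is none. Define
$$R(\nu,z)=\Big\{z+\sum_{z'}\lambda_{z'}(z'-z)\ \Big|\ 0\le\lambda_{z'}\le2\beta_{z'}\Big\}.$$
This is a full-dimensional polytope in $A$ with $O(1)$ facets.

*Step 3.* For each facet of each $R(\nu,z)$, test the part of $P$ strictly beyond it.

To prove (3), assume by symmetry that $m=\max_P\ell=\ell(z)$ for a vertex $z$, and take $\nu=1$. Put $\Delta_{z'}=m-\ell(z')\ge0$. At the point used in Step 2, the value of $\ell$ lies in $(m/2-\beta\Delta_{z'},\ m-\beta\Delta_{z'}]$. In particular, the answer for $\beta=2^{-J}$ is 1. It follows that $\beta_{z'}\Delta_{z'}<2m$, and that either $\beta_{z'}=1$ or $\beta_{z'}\Delta_{z'}>m/2$.

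If a convex combination $x=\sum\lambda_{z'}z'$ has $\ell(x)>0$, then $\lambda_{z'}\Delta_{z'}<m$, so $\lambda_{z'}\le2\beta_{z'}$ for all $z'$. Thus $R(1,z)$ contains all points of $A\cap B$ with value 1. After Step 3 it therefore contains $U\cap A$. On $R(1,z)$ we have $m-4^{n+1}m\le\ell\le m$. Lemma 5 is proved.

We call $A$ *prepared* once this procedure has ended. Its conclusion remains true whatever other questions are asked during or after it.

**Lemma 6.** *The following holds for every sufficiently large constant $w_1$. Let $A$ be prepared, let $X=U\cap A$ have width greater than $w_1$, and put $\varepsilon=\max_X|\ell|$. Then*
$$|X|\asymp\operatorname{vol}\Sigma_\varepsilon\asymp|\Sigma_\varepsilon\cap B|,$$
*and some consistent function differs from $f$ at $\Omega(|X|)$ points of $X$.*

PROOF. Take $w_1\ge4w_0$, so that (3) holds, and write $\Sigma=\Sigma_\varepsilon$. By symmetry, assume that $\ell(x^*)=\varepsilon$ for some $x^*\in X$. Some consistent function has a representation $g$ with $g(x^*)<0$.

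Since $\varepsilon\le cm$, there is a point of $\Sigma$ where $\ell=-\varepsilon/c$. The homothety with this center and ratio $1/(c+2)$ maps $\Sigma$ into $\Sigma\cap\{\ell<0\}$. So one of the sets
$$\Sigma\cap\{\ell<0,\ g>0\},\qquad \Sigma\cap\{\ell<0,\ g<0\}$$
has volume $\Omega(\operatorname{vol}\Sigma)$. The homothety with center $x^*$ and ratio $1/3$ maps the second set into $\Sigma\cap\{\ell>0,\ g<0\}$. In either case we obtain a convex set $W\subseteq\Sigma$ of volume $\Omega(\operatorname{vol}\Sigma)$ on which $\ell g<0$. Hence $W\cap B\subseteq X\subseteq\Sigma$.

By Lemma 1(a), the width of $W$ is at least a constant fraction of that of $\Sigma$. It therefore exceeds $w_0$ when $w_1$ is large. Apply Lemma 1(b) to $W$ and $\Sigma$. Lemma 6 is proved.

Put $\delta=1/((n+1)(c+1))$, and fix an integer $w_1\ge2w_0/\delta$ as in Lemma 6. A prepared subspace $A$ is *wide* as long as $U\cap A$ has width greater than $w_1$. The next lemma is needed only for the deterministic algorithm.

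**Lemma 7.** *Let $A$ be prepared, and let $p$ exceed a suitable constant. There is a deterministic rule that asks $O(p)$ questions in each round that starts with $A$ wide and has the following property. In all but $O(1)$ of these rounds, either $A$ ceases to be wide or $|U'\cap A|=O(|U\cap A|/p)$.*

PROOF. Let $X$ and $\varepsilon$ be as in Lemma 6 at the start of the round, and let $d=\dim A$. The rule has two parts.

First, ask at a $\theta$-net of $X$ with $\theta=|X|(\log p)/p$. A function that remains consistent differs from $f$ at fewer than $2\theta$ points of $X$. By Lemma 6, $|X|$ is divided by at least $\sqrt p$ in every round after which $A$ is still wide.

Second, if some set of at most $Cp$ questions guarantees, for all possible answers, that $A$ ceases to be wide or $|U'\cap A|\le C|X|/p$, then ask such a set. We show that, for a suitable constant $C$, it exists in all but $O(1)$ rounds.

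Let $R=\Sigma_{cm}$. Its centroid $z$ satisfies $z+(R-R)/(d+1)\subseteq R$. Move from $z$ toward a point of $R$ where $\ell=\pm m$, of the opposite sign. We find a point $o$ with $\ell(o)=0$ and $o+\delta(R-R)\subseteq R$.

On the direction space of $A$, let $N$ be the norm with unit ball $\delta(R-R)$, and let $\ell_0$ be the linear part of $\ell$. Put
$$N_\eta(v)=\max\{N(v),\ |\ell_0(v)|/\eta\},\qquad D_\eta=\{v\mid N_\eta(v)\le1\}.$$
Then $o+D_\varepsilon\subseteq\Sigma_\varepsilon\subseteq o+D_\varepsilon/\delta$. Thus $D_\varepsilon/2$ has width greater than $w_0$ and volume $\asymp|X|$.

We use basis reduction [15], applied to an ellipsoidal approximation of a norm. There is a constant $\gamma\ge1$ such that every lattice of rank at most $n$ in a normed space has a basis $e_i$ with two properties: each $\|e_i\|$ is at most $\gamma$ times the last successive minimum, and $\sum|a_i|\,\|e_i\|\le\gamma\|\sum a_ie_i\|$ for all real $a_i$.

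Put $\eta=8\gamma\varepsilon$, and let $F$ be the span of the lattice vectors in $D_\eta/p$. As $\varepsilon$ decreases, $F$ can only shrink, so it takes at most $d+1$ values. Call the round *regular* if some nonzero $v\in F$ satisfies $N(v)\le|\ell_0(v)|/\eta$.

In an irregular round, $N_\eta=N$ on $F$. So the number $n_F$ of lattice vectors in $D_\eta/p$ depends only on $F$. The body $D_\eta$ contains $\asymp|X|$ lattice vectors. It is covered by $O(p^d)$ translates of $D_\eta/(2p)$, each containing at most $n_F$ of them. Hence $n_F=O(|X|)$ and $|X|=O(p^dn_F)$. By the first part of the rule, there are $O(1)$ irregular rounds for each $F$.

Consider a regular round. Expand $v$ in a basis of $F\cap\mathbb Z^n$ reduced for $N_\eta$. Some basis vector $e$ satisfies $N_\eta(e)\le\gamma|\ell_0(e)|/\eta$, and also $N_\eta(e)\le\gamma/p$. Replacing $e$ by a suitable integer multiple, we obtain
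$$N(e)\le\frac{\ell_0(e)}{8\varepsilon},\qquad \ell_0(e)\asymp\frac{\varepsilon}{p},\qquad 0<\ell_0(e)\le\varepsilon .$$

By Lemma 1(b), choose lattice points $y_0,\dots,y_d\in o+D_\varepsilon/2$ spanning a simplex of volume $\asymp\operatorname{vol}\Sigma_\varepsilon$. Consider the $O(p)$ points
$$y_i+je\qquad(0\le i\le d,\ \ j\in\mathbb Z,\ \ |j|\le4\varepsilon/\ell_0(e)).$$
They are within $N$-distance 1 of $o$, so they lie in $B$. The two ends of each progression have $\ell<-\varepsilon$ and $\ell>\varepsilon$. They are therefore already decided, with values 0 and 1.

Let $g$ and $g'$ represent functions that remain consistent after any answers at these points. Both increase along $e$; scale them so that their increments along $e$ equal $\ell_0(e)$. On each progression they change sign between the same two consecutive points. Hence $|g(y_i)-g'(y_i)|\le\ell_0(e)$ for all $i$. By Lemma 1(a), $|g-g'|=O(\varepsilon/p)$ on $\Sigma_\varepsilon$.

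Fix $g$. Then $U'\cap A$ lies in a part of $\Sigma_\varepsilon$ on which $|g|=O(\varepsilon/p)$. The points $o\pm\varepsilon e/\ell_0(e)$ show that $g$ has oscillation at least $2\varepsilon$ on $\Sigma_\varepsilon$. So this part has volume $O(|X|/p)$. By Lemma 1(b), it has width at most $w_0$ or contains $O(|X|/p)$ lattice points. Lemma 7 is proved.

## 2. Main Results

The lower bound combines the usual counting argument for search in an ordered set with the result of [4].

**Theorem 1.** *For fixed $n\ge2$ and $1\le r\le n\log k$,*
$$\tau^*(n,k,r)=\Omega(rk^{n/r}+\log^{n-2}k).$$

PROOF. The inequalities $\sum_ik^{i-1}x_i\ge a$, $a=0,\dots,k^n$, define $k^n+1$ threshold functions. On this family, a round of $q$ questions has at most $q+1$ outcomes. Suppose that a correct deterministic algorithm asks $q_j(f)$ questions in round $j$. Induction on its tree gives
$$\sum_f\ \prod_{j=1}^r\frac1{q_j(f)+1}\le1 .$$
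By convexity of $x^{-1/r}$, the mean of $\prod_j(q_j(f)+1)^{1/r}$ over the family is at least $k^{n/r}$. By the inequality of arithmetic and geometric means, the mean number of questions is at least $r(k^{n/r}-1)\ge\frac12rk^{n/r}$. Averaging extends this to randomized algorithms.

By [4] (see also [5]), some threshold function has $\Omega(\log^{n-2}k)$ points such that changing the value at any one of them gives another threshold function. An error-free algorithm must ask at all of them. Theorem 1 is proved.

**Theorem 2.** *For fixed $n\ge2$ there is a constant $c_n$ such that, for all $k\ge2$ and $r\ge1$,*
$$\tau^*(n,k,r)=O\big(rk^{n/r}+\log^{n-2}k\big),$$
$$\tau(n,k,r)=O\big(rk^{n/r}(\log k)^{\min\{1,\,c_n/r\}}+\log^{n-2}k\big).$$
*Consequently, for $1\le r\le n\log k$ relation* (1) *holds, and it also holds for $\tau$ if $r\ge\log\log k$.*

PROOF. Both algorithms keep a list of subspaces covering $U$. Initially it consists of $\mathbb R^n$.

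Before each round, every prepared subspace $A$ that is not wide is removed. The set $U\cap A$ lies on at most $w_1+1$ hyperplanes of $A$, and the affine hulls of its nonempty slices are added to the list, unprepared. A round is *busy* if the list then contains an unprepared subspace. In a busy round, the procedure of Lemma 5 advances by one round for each such subspace.

Every replacement lowers the dimension, so only $O(1)$ subspaces ever appear. Hence the number of busy rounds is at most a constant $b$. All preparations together use $O(\log^{n-2}k+\log k)$ questions. This is within the claimed bounds, since $rk^{n/r}\ge n\ln k$.Whenever all listed subspaces are prepared and wide, Lemmas 6 and 3 give, for each of them,
$$\|U\cap A\|_h\le\|\Sigma_\varepsilon\cap B\|_h=O(|U\cap A|).$$
At such moments, therefore,
$$\|U\|_h=O(|U|)\qquad(1\le h\le b+2).\tag{4}$$

Let $U_j$ be the undecided set before round $j$. Let $h_j$ be $b+1$ minus the number of earlier busy rounds, and put $\Phi_j=\|U_j\|_{h_j}$. Then $h_j\ge1$ and $|U_j|\le\Phi_j$. By Lemma 3, $\Phi_1\le Ck^n$. Here and below $C$ is a sufficiently large constant.

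*The randomized algorithm.* In each round $j<r$, ask the preparation questions and those of Lemma 4(a). Use $h=h_j$ if the round is busy, and $h=h_j+1$ otherwise. In both cases $h-1=h_{j+1}\ge1$ and $\|U_j\|_h=O(\Phi_j)$, in the second case by (4). Thus, conditionally on the earlier rounds,
$$\mathbf E\,\Phi_{j+1}\le C\Phi_j/p .$$
Take $p=Ck^{n/r}$. Then $\mathbf E|U_r|\le Ck^n(C/p)^{r-1}=p$. In round $r$, ask at all points of $U_r$. The function is always deciphered, and the expected number of questions outside the preparations is $O(rp)$.

*The deterministic algorithm.* Use Lemma 4(b) in place of Lemma 4(a). In addition, follow the rule of Lemma 7 for every prepared subspace on the list. Apart from the preparations, each round $j<r$ has $O(p)$ questions, and
$$\Phi_{j+1}\le C\Phi_j(\log p)/p.\tag{5}$$

Exclude the busy rounds, the rounds in which some subspace ceases to be wide, and the rounds excepted in Lemma 7 for some subspace. Their total number is at most a constant $c_n$. In every other round, $|U_{j+1}|=O(|U_j|/p)$ and (4) applies to $U_{j+1}$. So (5) holds there without the factor $\log p$. Consequently,
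$$|U_r|\le C^rk^n\,p^{1-r}(\log p)^{\min\{r,c_n\}}.$$

Take $p=C'k^{n/r}(\log k)^{\min\{1,c_n/r\}}$. Then $\log p\le(\log C'+n+1)\log k$, so $|U_r|\le p$ if the constant $C'$ is large enough. Asking at all points of $U_r$ completes the algorithm.

The last assertion follows from Theorem 1, because $(\log k)^{c_n/r}\le2^{c_n}$ for $r\ge\log\log k$. Theorem 2 is proved.

For $r=\lceil\log k\rceil$ and $n\ge3$, we obtain $O(\log^{n-2}k)$ questions, which is optimal for any number of rounds. The following corollary describes how far the work can be done in parallel.

**Corollary.** (a) *Fix $n\ge2$. If each round may contain at most $q\ge1$ questions, then the least worst-case number of rounds of a deterministic algorithm is*
$$\Theta\Big(1+\frac{\log k}{\log(q+1)}+\frac{\log^{n-2}k}{q}\Big).$$

(b) *Fix $n\ge4$ and a sufficiently large constant $C$. As $k\to\infty$, the least $r$ with $\tau(n,k,r)\le C\log^{n-2}k$ is*
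$$\Big(\frac n{n-3}+o(1)\Big)\frac{\log k}{\log\log k}.$$

PROOF. (a) The proof of Theorem 1 gives $(q+1)^r\ge k^n$ and $qr=\Omega(\log^{n-2}k)$. For the upper bound, let $p$ be the maximum of $q$ and a large constant, and run the deterministic algorithm until $\Phi_j<1$. By (5), this takes $O(1+\log k/\log p)$ rounds. Split each round, including its preparation questions, into groups of at most $q$.

(b) For the upper bound, apply Theorem 2 with $r=\lceil n\log k/((n-3)\log\log k)\rceil$. Conversely, by Theorem 1 the least such $r$ satisfies $rk^{n/r}=O(\log^{n-2}k)$. This first gives $r=\Omega(\log k/\log\log k)$, and then $k^{n/r}=O(\log^{n-3}k\,\log\log k)$. Take logarithms. The corollary is proved.

We now turn to the plane, with no limit on rounds. Here almost every question can be made to halve the area of the set of possible lines almost exactly.

**Theorem 3.** *For $n=2$ and unlimited rounds, the least worst-case number of questions of a deterministic deciphering algorithm is $4\log k+O(1)$.*

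PROOF. There are $\Theta(k^4)$ threshold functions in the plane [16], which gives the lower bound. The algorithm has three stages.

*Stage 1.* Ask at the four corners. If $f$ is not constant, exactly two sides of the square have ends with different values. Bisect these sides. After $2\log k+O(1)$ questions, we know two unit segments crossed by the separating line.

Up to symmetry, one segment joins $(0,u)$ to $(0,u+1)$. The other either lies on the opposite side, in which case we put $L=k-1$, or joins $(L,0)$ to $(L+1,0)$ with $L\ge u$. If $L=0$, the function is known. Assume that $L\ge1$.

Let $V$ be the current set of affine functions $\lambda(x)$ whose graphs strictly separate the points answered 0 from those answered 1. In the coordinates $(\lambda(0),\lambda(L))$, it is an open convex polygon inside a unit square. Over $[0,L]$ all these graphs lie in the board, and all undecided points lie over $[0,L]$.

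The polygon $V$ always contains the polygon $V_f$ of graphs that strictly separate the zeros and ones of $f$. Each vertex of $V_f$ is a line through two lattice points with distinct abscissas in $[0,L+1]$. Its slope and intercept have a common denominator at most $L+1$. Taking three vertices, we obtain
$$\operatorname{area}V\ge\operatorname{area}V_f\ge\frac{L}{2(L+1)^3}\ge\frac1{16k^2}.\tag{6}$$

*Stage 2.* Let $s(x)$ be the length of the interval $\{\lambda(x)\mid\lambda\in V\}$, and put $\sigma=\max\{s(0),s(L)\}$. Slopes of members of $V$ differ by at most $2\sigma/L$, and $s$ has Lipschitz constant $2\sigma/L$. Also $s\le\sigma$ on $[0,L]$, and $s\ge\sigma/2$ on some subinterval $I$ of length $L/4$.

While $U$ has width greater than 300, choose such an interval $I$ for the current $V$, and ask at the point of $B$ over $I$ that divides the area of $V$ most evenly. We claim that after $j$ such questions,
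$$\operatorname{area}V=O(2^{-j}).\tag{7}$$

For the analysis, let $\alpha$ be the slope of a fixed member of $V_f$. On vectors and on forms $\xi=by-ax$, use the mutually dual norms
$$|(x,y)|=\max\{|x|/L,\ |y-\alpha x|/\sigma\},\qquad \|\xi\|=L|b\alpha-a|+\sigma|b|.$$
Let $\xi$ be a nonzero integer form of least norm $W$. It is primitive. Its oscillation on $U$ is at most $2W$, so $W>150$. By Minkowski's theorem, $W^2\le2L\sigma$.

On a line where $\xi$ is an integer, consecutive lattice points differ by the vector $(b,a)$, and
$$|(b,a)|\le W/(L\sigma)\le\min\{2/W,\ \sqrt{2/(L\sigma)}\,\}.\tag{8}$$
Every point of the plane is within distance $1/(2W)$ of such a line, and hence within $2/W$ of a lattice point.

Let $\mu(x)$ be the median of $\lambda(x)$ over $V$ with respect to area. The function $\mu(x)-\alpha x$ has Lipschitz constant $2\sigma/L$. Let $\Gamma$ be the graph of $\mu$ over the middle half of $I$, and let $\varepsilon\le2/W$ be its distance from $\mathbb Z^2$.

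A nearest lattice point $(x,y)$ has $x\in I$ and $|y-\mu(x)|\le3\varepsilon\sigma$. By Lemma 1(a), either answer at it retains at most the fraction $\frac12+12\varepsilon<\frac23$ of the area. In particular, it lies between two graphs from $V$, so it belongs to $B$. The point actually chosen is at least as good. To prove (7), it suffices to show that the sum of $\varepsilon$ over the stage is $O(1)$.

Each answer removes at least a third of the area. By Lemma 1(a), it lowers $s$ at the chosen abscissa by at least $\sigma/12$. The integral $\int_0^Ls$ lies between $L\sigma/8$ and $L\sigma$. By the Lipschitz bound, it loses a fixed fraction of its value at each question. Hence $\sigma$ is halved within every $O(1)$ questions. Since $L\sigma\ge W^2/2>1$ throughout, the sum of $(L\sigma)^{-1/2}$ over the stage is $O(1)$.

If $\xi$ takes an integer value on $\Gamma$, then $\varepsilon=O((L\sigma)^{-1/2})$ by (8). The same bound follows from $\varepsilon\le2/W$ if $W^2\ge L\sigma/4$. Call the remaining questions *exceptional*. For such a question, the values of $\xi$ at the ends of $\Gamma$ differ by less than 1. This gives $L|b\alpha-a|\le8+2\sigma|b|$, and so
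$$W/6\le\sigma|b|\le W.\tag{9}$$

Consider two exceptional questions with $W$ in the same interval $[2^i,2^{i+1})$. The norm of a form never increases. So at the later question the earlier form $\xi'$ has norm at most $2W$, and
$$|\det(\xi,\xi')|\le\frac{\|\xi\|\,\|\xi'\|}{L\sigma}\le\frac{2W^2}{L\sigma}<1.$$
Thus $\xi'=\pm\xi$. By (9), the two values of $\sigma$ differ by a factor of at most 12. There are therefore $O(1)$ exceptional questions for each $i$, and each has $\varepsilon\le2^{1-i}$. This proves (7).

*Stage 3.* Now $U$ lies on at most 301 lines. Treat them in turn. On each line, ask at the two extreme points of $B$. If their values differ, the value changes at one of a linearly ordered set of positions. Weight each position by the area of the corresponding part of $V$.

By the theorem of Gilbert and Moore [17], a position of relative weight $\pi>0$ can be found with at most $\log(1/\pi)+2$ comparisons, and each comparison is one question. These logarithms telescope over the lines.

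If Stage 2 used $j$ questions, then by (6) and (7) Stage 3 uses at most $2\log k-j+O(1)$. Adding Stage 1 gives $4\log k+O(1)$. Theorem 3 is proved.

The exact order of $\tau(n,k,r)$ for $2\le r=o(\log\log k)$ remains open. In this range Theorems 1 and 2 differ by the factor $(\log k)^{\min\{1,c_n/r\}}$.
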